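\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,framed}
\usepackage{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\renewcommand{\thesubsubsection}{\thesubsection\arabic{subsubsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\lmin}{\lambda^{\min}_{s}}
\newcommand{\lmax}{\lambda^{\max}_{\mathrm{gen},s}}
\newcommand{\pgen}{p_{\mathrm{gen}}}
\newcommand{\legs}{\lambda_{\mathrm{EGS}}}
\newcommand{\abar}{\overline{\alpha}}

\title{A Short Convergence Proof for Rate Control in Entanglement
Generation Switches, with a Corrected Step-Size Condition}
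\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Entanglement Generation Switch (EGS) lets many pairs of quantum network
nodes share a few intermediate devices. Gauthier, Vardoyan and Wehner proposed
a Rate Control Protocol (RCP) to regulate the demand on such a switch, and
stated that all its accumulation points are primal-dual optimal. Here we give
a short proof of this conclusion for the deterministic price recursion that
they analyze, under their curvature assumptions and a corrected step-size
condition. The proof needs only Taylor's formula, one completed square and
continuity. It does not differentiate the dual function, and it invokes no
theorem on gradient projection, strong duality or the existence of multipliers.
The correction cannot be avoided: the theorem is false with its printed
step-size range, and with at least two sessions every choice of step-sizes
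violating our condition admits a counterexample. The printed range is valid if
the node constraints are redundant. Finally, we show that the conclusion can
fail, whatever the step-sizes, when prices are read from queue lengths.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Two nodes of a quantum network often become entangled with the help of a third
device, such as a heralding station. An Entanglement Generation Switch (EGS)
\cite{GVW} keeps a small pool of these devices and lends them to pairs of
nodes, called sessions. Because the pool is finite, the rates requested by the
sessions have to be regulated.

Gauthier, Vardoyan and Wehner \cite{GVW} treat this as a problem of Network
Utility Maximization (NUM) \cite{KMT}. In their Rate Control Protocol (RCP),
the switch and the nodes each post a price, and every session answers with the
rate that is best for it at those prices. Their main result
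\cite[Theorem III.1]{GVW} states that every accumulation point of the rates and
prices is primal-dual optimal, provided that each step-size $\theta_r$ satisfies
\begin{equation}
\label{eq:printed}
0<\theta_r<\frac{2}{\abar\,|S|}.
\end{equation}
Here $|S|$ is the number of sessions, and $1/\abar$ is a lower bound on the
curvature of their utility functions.

Here we give a direct proof of that conclusion by accounting for a single
round. The price update lowers the Lagrangian, the sessions win part of the
decrease back by re-optimizing, and the step-size condition says that they win
back less than was lost.

We do not prove the theorem exactly as printed, because in that form it is
false. Two points need repair. First, the range \eqref{eq:printed} is too wide.
Second, \cite{GVW} contains two price updates: a deterministic recursion, which
is derived in its Section III-A and is the subject of its proof, and a version
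in its Algorithm~1 in which queue lengths replace the previous prices. The
conclusion holds only for the first. Unless we say otherwise, RCP means the
deterministic recursion.

\subsection{Results Summary}
The results are the following, all for utilities satisfying assumptions A1 and
A2 of \cite{GVW}, which are recalled in Section~\ref{sec:prelim}.
\begin{itemize}
\item We prove (Theorem~\ref{thm:main}) that every accumulation point of the
RCP is primal-dual optimal, from any initial condition, if the step-sizes
satisfy the quadratic condition \eqref{eq:C}. It suffices to replace $|S|$ by
$2|S|+1$ in \eqref{eq:printed}. If the minimum rates are strictly feasible, the
rates converge to the optimum.
\item We prove (Proposition~\ref{prop:sharp}) that for $|S|\ge2$ condition
\eqref{eq:C} is exact. No weaker condition on the sessions, curvature bounds
and step-sizes gives the conclusion, and \eqref{eq:printed} does not give it.
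\item We recover (Proposition~\ref{prop:redundant}) the whole printed range when
no admissible rate vector can violate a node constraint.
\item We show (Proposition~\ref{prop:queue}) that for any step-sizes there is an
instance on which the queue-driven version stays at an infeasible rate.
\end{itemize}
The capacity region theorem of \cite{GVW} is a separate result, which we neither
use nor reprove.

\subsection{Related Work}
The closest earlier work is that of Low and Lapsley \cite{LL}, on which the
proof in \cite{GVW} is modelled. That proof differentiates the dual function,
computes its Hessian where it exists, and bounds the Hessian to obtain a
Lipschitz gradient. It then applies the convergence theorem for gradient
projection, and returns to the primal problem by strong duality. For an EGS with
a common step-size, the theorem of \cite{LL} gives the valid range
$\theta<2/(3\abar|S|)$, since each session meets three constraints. The wider
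range \eqref{eq:printed} arises in the Lipschitz lemma of \cite{GVW}, where
$\abar|S|$, which bounds the entries of the Hessian, is used as a bound on its
operator norm. Necoara and Nedelcu \cite{NN} treat unequal step-sizes, also by
way of a Lipschitz dual gradient and strong duality.

The other classical proof, and the shortest we know, views the recursion as
Uzawa's method \cite[Section 9.4]{Ciarlet}. It first obtains a saddle point from
the Kuhn--Tucker theorem, and then shows that the distance from the prices to
that point does not increase. This gives convergence of the rates. The prices
need a further argument, and the full-rank hypothesis used for them in
\cite{Ciarlet} never holds for an EGS, because the node rows of the constraint
matrix add up to twice the switch row. Yu and Neely \cite{YN} bound running
averages by a drift argument that avoids the descent lemma. They assume that
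multipliers exist, and use half of the classical step-size range.

Convergence under a condition such as \eqref{eq:C} can be obtained by the
classical methods after rescaling the prices, and we do not claim it as a new
fact. Our contribution to it is a proof that needs neither the calculus of the
dual function nor a saddle point supplied in advance, and that treats rates and
prices together. Its ingredients have precedents. Inequality \eqref{eq:drop} is
a form of the usual sufficient decrease inequality; compare
\cite[Eq.~(19)]{NN}. The completed square is the calculation behind the duality
of strong convexity and smoothness \cite[Proposition 12.60]{RW}. It is used in
\cite[Lemma 4]{YN} to compare an iterate with the optimum, whereas we compare
two consecutive iterates. The passage from strict decrease to fixed points is
the argument of Zangwill \cite{Zangwill}. We write out each step, so none of
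these results is assumed.

\section{Preliminaries}
\label{sec:prelim}

An EGS serves a finite set $U$ of nodes and a nonempty set $S$ of sessions, each
of which is a distinct pair $s=\{u,v\}$ of nodes. It has $R$ resources. A
resource allocated for one time slot yields an entangled pair with probability
$\pgen$, and session $s$ may hold at most $x_s\le R$ resources at once. Write
$\legs=R\,\pgen$ and $\lmax=x_s\,\pgen$.

\subsection{Constraints}
Session $s$ requests a rate $\lambda_s$ in the nonempty interval
$\Lambda_s=[\lmin,\lmax]$. Let $\Lambda=\prod_s\Lambda_s$. There is one further
constraint for the switch, labelled $c$, and one for each node. The index $r$
always runs over $\{c\}\cup U$.

\begin{definition}[Excess demand, Feasible rates]
Put $S(c)=S$ and $b_c=\legs$. For a node $u$, put $S(u)=\{s:u\in s\}$ and let
$b_u$ be its rate limit, denoted $\lambda_u$ in \cite{GVW}. The \emph{excess
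demand} at $r$ is
\[
z_r(\bl)=\sum_{s\in S(r)}\lambda_s-b_r .
\]
A vector $\bl\in\Lambda$ is \emph{feasible} if $z_r(\bl)\le0$ for every $r$.
\end{definition}

For any vector $\bd=(d_r)$ and any session $s=\{u,v\}$ we write
\[
d^s=d_c+d_u+d_v .
\]
Thus $p^s$ is the total price paid by $s$ when the prices are $\bp=(p_r)$.

\subsection{Utilities and optimality}
Session $s$ has a utility function $f_s$, and $F(\bl)=\sum_sf_s(\lambda_s)$. The
assumptions of \cite{GVW} are:
\begin{itemize}
\item[\textbf{A1:}] $f_s$ is increasing, strictly concave and $C^2$ on
$\Lambda_s$.
\item[\textbf{A2:}] $f_s''\le-1/\alpha_s$ on $\Lambda_s$, for a constant
$\alpha_s>0$. We set $\abar=\max_s\alpha_s$.
\item[\textbf{A3:}] The vector $\bl^{\min}=(\lmin)$ satisfies
$z_r(\bl^{\min})<0$ for every $r$.
\end{itemize}
For $\bl\in\Lambda$ and $\bp\ge\bm0$, the Lagrangian and the dual function are
\begin{align*}
L(\bl,\bp)&=F(\bl)-\sum_rp_rz_r(\bl)
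=\sum_s\big(f_s(\lambda_s)-p^s\lambda_s\big)+\sum_rp_rb_r,\\
D(\bp)&=\max_{\bl\in\Lambda}L(\bl,\bp).
\end{align*}

\begin{definition}[Primal-dual optimal pair]
A pair $(\hat\bl,\hat\bp)$ is \emph{primal-dual optimal} if $\hat\bl$ maximizes
$F$ among feasible vectors and $\hat\bp$ minimizes $D$ among nonnegative vectors.
\end{definition}

\section{RCP Algorithm}
\label{sec:rcp}

Given prices $\bp$, session $s$ picks the rate $\lambda_s^*(\bp)$ that maximizes
$f_s(y)-p^sy$ over $y\in\Lambda_s$. Explicitly, it clips $p^s$ to the range of
$f_s'$ and applies $(f_s')^{-1}$. Since $f_s'$ is continuous and strictly
decreasing, $\bl^*$ is continuous. So is $D(\bp)=L(\bl^*(\bp),\bp)$.

\begin{framed}
\noindent\textbf{Algorithm 1: RCP, deterministic recursion
\cite[Section III-A]{GVW}.}
Fix step-sizes $\theta_r>0$, rates $\bl(t_0)\in\Lambda$ and prices
$\bp(t_0)\ge\bm0$. For $n=0,1,2,\dots$:
\begin{enumerate}
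\item the switch and the nodes set
$p_r(t_{n+1})=\big[p_r(t_n)+\theta_rz_r(\bl(t_n))\big]^+$, where
$[y]^+=\max(y,0)$;
\item the sessions set $\bl(t_{n+1})=\bl^*(\bp(t_{n+1}))$.
\end{enumerate}
\end{framed}

For $n\ge1$ we therefore have $\bp(t_{n+1})=T(\bp(t_n))$, where $T$ is the
continuous map
\[
T(\bp)_r=\big[p_r+\theta_rz_r(\bl^*(\bp))\big]^+ .
\]

\subsection{Convergence}

\begin{theorem}[RCP Convergence]
\label{thm:main}
Assume A1 and A2, and let the step-sizes $\theta_r>0$ satisfy
\begin{equation}
\label{eq:C}
\frac12\sum_s\alpha_s(d^s)^2<\sum_r\frac{d_r^2}{\theta_r}
\qquad\text{for all }\bd\ne\bm0 .
\end{equation}
Then, for any $\bl(t_0)\in\Lambda$ and $\bp(t_0)\ge\bm0$, every accumulation
point of the sequence $(\bl(t_n),\bp(t_n))$ produced by Algorithm~1 is
primal-dual optimal. If A3 also holds, the sequence is bounded and $\bl(t_n)$
converges to the unique optimal rate vector. Condition \eqref{eq:C} holds in
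particular when
\begin{equation}
\label{eq:explicit}
0<\theta_r<\frac{2}{\abar\,(2|S|+1)}\qquad\text{for all }r .
\end{equation}
The proof is in Section~\ref{sec:proofmain}.
\end{theorem}

\subsection{Scope of the theorem}
The next three statements compare Theorem~\ref{thm:main} with the printed one.
They are not needed for its proof, and are proved in
Sections~\ref{sec:proofsharp}--\ref{sec:proofqueue}.

\begin{proposition}[Exactness of the step-size condition]
\label{prop:sharp}
Fix a set $S$ of at least two sessions and positive numbers $\alpha_s,\theta_r$.
\begin{enumerate}
\item If \eqref{eq:C} fails, there is an EGS with these sessions, satisfying
A1--A3 with these $\alpha_s$, on which Algorithm~1 has an orbit of period two
containing an infeasible rate vector.
\item Suppose all $\alpha_s=\alpha$ and all $\theta_r=\theta$. Then \eqref{eq:C}
fails whenever $\theta\ge2/(\alpha(|S|+2))$. If all sessions share a node, it
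fails whenever $\theta\ge2/(\alpha(2|S|+1))$.
\end{enumerate}
\end{proposition}

Hence the printed range admits a counterexample for every set of two or more
sessions. For $|S|\ge2$, \eqref{eq:explicit} is the largest valid interval that
depends only on $\abar$ and $|S|$.

\begin{proposition}[Redundant node constraints]
\label{prop:redundant}
Assume A1, A2, and $\sum_{s\in S(u)}\lmax\le b_u$ for every node $u$. Then the
conclusions of Theorem~\ref{thm:main} hold with \eqref{eq:C} replaced by
$\theta_c<2/\sum_s\alpha_s$. In particular, they hold throughout the range
\eqref{eq:printed}.
\end{proposition}

The queue-driven version \cite[Eqs.~(13) and (14)]{GVW} replaces step 1 of our
Algorithm~1 by
\begin{equation}
\label{eq:queue}
p_r(t_{n+1})=\Big[\frac1{b_r}\sum_{s\in S(r)}q_s(t_n)
+\theta_rz_r(\bl(t_n))\Big]^+,
\end{equation}
where $q_s(t_n)$ counts the unserved demands of session $s$.

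\begin{proposition}[Queue-driven prices]
\label{prop:queue}
For an EGS with one session and any positive step-sizes, there is an instance
satisfying A1--A3 with $\abar=1$, and an initial state, for which the protocol
\eqref{eq:queue} with maximum weight scheduling converges to a pair whose rate
is infeasible.
\end{proposition}

\section{Case Study}

The failure of \eqref{eq:printed} can be checked by hand. Take the sessions
$\{1,2\}$ and $\{3,4\}$, with
\[
R=x_s=\pgen=1,\qquad b_u=\tfrac12,\qquad\Lambda_s=[\tfrac18,1],\qquad
f_s(y)=\tfrac72y-\tfrac12y^2 .
\]
Assumptions A1--A3 hold with $\alpha_s=1$, and the optimal rates are both
$\frac12$. The printed range is $0<\theta_r<1$. With every $\theta_r=\frac12$,
Algorithm~1 alternates between the two rows below.
\[
\begin{array}{cc|cc|cc}
p_c&p_u&p^s&\lambda_s=\frac72-p^s&z_c&z_u\\[2pt]\hline
9/8&17/16&13/4&1/4&-1/2&-1/4\\
7/8&15/16&11/4&3/4&1/2&1/4
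\end{array}
\]
Neither row is optimal, and the second is infeasible.

The step-sizes used in the simulations of \cite{GVW} are not affected by the
correction. There $f_s=\log$, $x_s=1$ and $\pgen=0.05$, so $\abar=0.0025$. The
value $\theta_r=1/6$ is used with $|S|\le495$, for which the bound in
\eqref{eq:explicit} exceeds $0.8$. The value $\theta_r=1/(10\legs)\le2$ is used
with $|S|=123$, for which the bound exceeds $3.2$.

\section{Discussion}

For the deterministic recursion with two or more sessions, \eqref{eq:C} decides
which step-sizes guarantee optimal accumulation points. Assumption A3 plays no
part in that guarantee. It serves to ensure that accumulation points exist.

Proposition~\ref{prop:queue} has a practical reading. The queue term in
\eqref{eq:queue} grows only when demand exceeds what the switch serves, so it
need not register that a node limit is being exceeded. Storing each price as a
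separate number, as Algorithm~1 does, avoids this. We leave open which weaker
guarantees hold for the queue-driven version.

\subsection{Proofs}

\subsubsection{Outline}
Theorem~\ref{thm:main} is proved in three steps: a round strictly lowers $D$
unless the prices are fixed; accumulation points are therefore fixed; and fixed
points are optimal. The three propositions follow afterwards.

\subsubsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proofmain}

\begin{proof}
\emph{Step 1: one round.} Let $\bp\ge\bm0$ and $\bl=\bl^*(\bp)$. Let
$\bd=T(\bp)-\bp$ be the change in the prices, and $\be=\bl^*(T(\bp))-\bl$ the
change in the rates. By the definition of $L$,
\[
D(T(\bp))=L(\bl+\be,\bp+\bd)
=L(\bl+\be,\bp)-\sum_sd^se_s-\sum_rd_rz_r(\bl).
\]
Since $\lambda_s$ maximizes $f_s(y)-p^sy$ on $\Lambda_s$, we have
$(f_s'(\lambda_s)-p^s)e_s\le0$. Taylor's formula and A2 then give
$L(\bl+\be,\bp)\le D(\bp)-\sum_se_s^2/(2\alpha_s)$. Since $p_r\ge0$, the number
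$d_r$ lies between $0$ and $\theta_rz_r(\bl)$, so
$d_rz_r(\bl)\ge d_r^2/\theta_r$. Substituting both bounds and completing the
square in $e_s$,
\begin{equation}
\label{eq:drop}
D(T(\bp))-D(\bp)
\le\sum_s\Big(-\frac{e_s^2}{2\alpha_s}-d^se_s\Big)-\sum_r\frac{d_r^2}{\theta_r}
\le\frac12\sum_s\alpha_s(d^s)^2-\sum_r\frac{d_r^2}{\theta_r}.
\end{equation}
By \eqref{eq:C}, $D(T(\bp))<D(\bp)$ unless $T(\bp)=\bp$.

\emph{Step 2: accumulation points are fixed.} Suppose
$(\bl(t_{n_k}),\bp(t_{n_k}))\to(\hat\bl,\hat\bp)$. By continuity,
$\hat\bl=\bl^*(\hat\bp)$. The values $D(\bp(t_n))$, $n\ge1$, are nonincreasing
and a subsequence tends to $D(\hat\bp)$, so the whole sequence does. Hence
$D(T(\hat\bp))=\lim_kD(\bp(t_{n_k+1}))=D(\hat\bp)$, and Step 1 gives
$T(\hat\bp)=\hat\bp$.

\emph{Step 3: fixed points are optimal.} The equation
$\hat p_r=[\hat p_r+\theta_rz_r(\hat\bl)]^+$ forces $z_r(\hat\bl)\le0$ and
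$\hat p_rz_r(\hat\bl)=0$. So $\hat\bl$ is feasible and
$F(\hat\bl)=L(\hat\bl,\hat\bp)=D(\hat\bp)$. On the other hand,
$F(\bl)\le L(\bl,\bp)\le D(\bp)$ for every feasible $\bl$ and every
$\bp\ge\bm0$. Thus $(\hat\bl,\hat\bp)$ is primal-dual optimal. This proves the
main assertion.

\emph{Convergence of the rates.} Under A3, for $n\ge1$,
\[
D(\bp(t_1))\ge D(\bp(t_n))\ge L(\bl^{\min},\bp(t_n))
=F(\bl^{\min})+\sum_rp_r(t_n)\,|z_r(\bl^{\min})| ,
\]
so the prices are bounded. Every subsequence of $(\bl(t_n),\bp(t_n))$ then has
an accumulation point. Its rate vector is the optimal one, which is unique by
strict concavity. Hence $\bl(t_n)$ converges to that vector.

\emph{The explicit range.} For $s=\{u,v\}$ put $k_s=|S|+|S(u)|+|S(v)|$. Only $s$
contains both $u$ and $v$, so $k_s\le2|S|+1$. By Cauchy--Schwarz,
\[
(d^s)^2\le k_s\Big(\frac{d_c^2}{|S|}+\frac{d_u^2}{|S(u)|}
+\frac{d_v^2}{|S(v)|}\Big).
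\]
Summing over $s$ gives $\sum_s(d^s)^2\le(2|S|+1)\sum_rd_r^2$, so
\eqref{eq:explicit} implies \eqref{eq:C}.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:sharp}}
\label{sec:proofsharp}

\begin{proof}
(1) Let $\mu$ be the maximum of
$\sum_s\alpha_s(d^s)^2\big/\sum_r(d_r^2/\theta_r)$ over $\bd\ne\bm0$, and let
$\bd$ attain it. Since \eqref{eq:C} fails, $\mu\ge2$. Put
$\beta_s=2\alpha_s/\mu\le\alpha_s$. The partial derivatives of the quotient
vanish at $\bd$, which gives
\begin{equation}
\label{eq:eigen}
\theta_r\sum_{s\in S(r)}\beta_sd^s=2d_r\qquad\text{for all }r .
\end{equation}
A node in no session has $d_u=0$. We give it $b_u=1$ and price $0$, which never
changes, and ignore it below.

Take $R=x_s=1$, any $\pgen\in(0,1]$, and $m=\pgen/|S|<\pgen$. Set
\[
\Lambda_s=[m/2,\pgen],\qquad b_r=m|S(r)|,\qquad
f_s(y)=3Ky-\frac{(y-m)^2}{2\beta_s},
\]
where $K>\max_s1/\beta_s$. Then $b_c=\legs$, and A1--A3 hold. For small
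$\varepsilon>0$, the prices $p_r^\pm=K\pm\varepsilon d_r$ are positive, and
$\lambda_s^*(\bp^\pm)=m\mp\varepsilon\beta_sd^s$ because $m$ is interior to
$\Lambda_s$. By \eqref{eq:eigen},
$\theta_rz_r(\bl^*(\bp^\pm))=\mp2\varepsilon d_r$. Hence $T(\bp^\pm)=\bp^\mp$,
and the orbit starting at $(\bl^*(\bp^+),\bp^+)$ has period two. Some $d_r$ is
nonzero, so at one of the two points $z_r>0$.

(2) Test \eqref{eq:C} with $d_r=|S(r)|$. Then $d^s=k_s$, with $k_s$ as above,
and $\sum_rd_r^2=\sum_sk_s$. Therefore
$\sum_s(d^s)^2\ge(\min_sk_s)\sum_rd_r^2$, and \eqref{eq:C} fails if
$\theta\ge2/(\alpha\min_sk_s)$. We always have $k_s\ge|S|+2$, and $k_s=2|S|+1$
when all sessions share a node.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:redundant}}

\begin{proof}
Use the notation of Step 1. Inequality \eqref{eq:drop} did not use
\eqref{eq:C}, so it still holds. Now $z_u\le0$ on $\Lambda$, so $d_u\le0$ for
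every node $u$. Also $|d_r|\le\theta_r\max_\Lambda|z_r|$ for every $r$. Since
$(d^s)^2-d_c^2=(d_u+d_v)(2d_c+d_u+d_v)$, there is a constant $C\ge0$,
independent of $\bp$, with
\[
\frac12\sum_s\alpha_s(d^s)^2\le\frac12\sum_s\alpha_sd_c^2-C\sum_ud_u .
\]
For the continuous function $V(\bp)=D(\bp)+C\sum_up_u$, \eqref{eq:drop} gives
\[
V(T(\bp))-V(\bp)\le\frac12\sum_s\alpha_sd_c^2-\sum_r\frac{d_r^2}{\theta_r},
\]
which is negative unless $\bd=\bm0$. Step 2 applies with $V$ in place of $D$,
and Step 3 is unchanged. Under A3 the prices are bounded as before, because
$D(\bp(t_n))\le V(\bp(t_n))\le V(\bp(t_1))$, and convergence of the rates
follows.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:queue}}
\label{sec:proofqueue}

\begin{proof}
For the single session $s=\{u,v\}$ take
\[
R=x_s=\pgen=1,\qquad b_u=b_v=\tfrac12,\qquad\Lambda_s=[\tfrac14,1],\qquad
f_s(y)=Ky-\tfrac12y^2,
\]
with $K=11+(\theta_u+\theta_v)/2$. Then A1--A3 hold with $\alpha_s=1$. Start
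with rate $1$, an empty queue and no resource allocated.

In the model of \cite[Section II]{GVW}, a session with rate $1$ adds exactly one
demand per slot. Maximum weight scheduling allocates the resource for slot
$t_{n+1}$ exactly when $q_s(t_n)\ge1$, and since $\pgen=1$ each allocation
removes one demand. While the rate stays at $1$, the queue lengths are therefore
$0,1,2,2,2,\dots$, and \eqref{eq:queue} gives
\[
p^s(t_{n+1})=5q_s(t_n)+\frac{\theta_u+\theta_v}{2}\le K-1=f_s'(1).
\]
So the next rate is again $1$. By induction the rate is always $1$ and the
prices are eventually constant. The limiting rate exceeds $b_u=\frac12$.
\end{proof}

\end{document}
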